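\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Yb}{\overline{Y}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Deep Linear Networks without Poor Local Minima:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of Kawaguchi's 2016 theorem on the squared loss of deep linear networks. For all depths and widths, we obtain its four statements: 1) the loss is neither convex nor concave, 2) all local minima are global, 3) all remaining critical points are saddle points, and 4) the Hessian at a saddle point has a negative eigenvalue whenever the product of the inner weight matrices has the largest possible rank. The proof rests on two lemmas. One is an induction that absorbs an outer layer into the loss function. The other turns a single second derivative into a lower bound on the loss of every competing network. We do not classify critical points, and we use neither the shallow case nor the Eckart--Young theorem. The only assumption on the data is that the input matrix is nonzero.
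\end{abstract}

\section{Introduction}

Neural networks are trained by local search on non-convex functions, so it is natural to ask when such a search can be trapped. Deep linear networks are the basic test case: they compute only linear maps, yet their depth already makes the loss non-convex. \citet{baldi1989} showed that there is no poor local minimum with one hidden layer, and conjectured the same for any depth. \citet{kawaguchi2016} proved the conjecture, together with a description of the saddle points, through a long analysis of the Hessian. Later work shortened parts of the argument. When narrow hidden layers are allowed, however, the shorter proofs pass to a shallow or rank-constrained problem, which then needs an analysis of its own.

In this paper, we prove the whole of Kawaguchi's theorem directly. The complete argument consists of the normalization in Section~\ref{sec:notation} and Appendices~\ref{app:lemmas} and~\ref{app:theorem}. It uses only calculus and basic linear algebra, and none of the works cited below is needed to check it.

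\section{Deep linear neural networks}

\subsection{Model and notation}

Consider a network with $H\ge1$ hidden layers and positive widths $d_x=d_0,d_1,\dots,d_H,d_{H+1}=d_y$. Its parameters are $W=(W_{H+1},\dots,W_1)$ with $W_k\in\R^{d_k\times d_{k-1}}$. For inputs $X\in\R^{d_x\times m}$ and targets $Y\in\R^{d_y\times m}$, the output and the loss are
\[
\Yb(W)=W_{H+1}W_H\cdots W_1X,\qquad \Loss(W)=\tfrac12\|\Yb(W)-Y\|_F^2 .
\]
We set
\[
p=\min(d_1,\dots,d_H),\qquad K=W_H\cdots W_2\in\R^{d_H\times d_1},
\]
with $K=I_{d_1}$ if $H=1$. Both $K$ and $\Yb(W)$ have rank at most $p$. A \emph{saddle point} is a critical point that is neither a local minimum nor a local maximum. Local extrema need not be strict.

\subsection{Background}

Our target is the following result.

\begin{proposition}[{\citealp[Theorem 2.3]{kawaguchi2016}}]\label{prop:kawaguchi}
Suppose that $d_y\le d_x$, that $XX^T$ and $XY^T$ have full rank, and that the eigenvalues of $YX^T(XX^T)^{-1}XY^T$ are distinct. Then $\Loss$ has properties (i)--(iv) listed in Theorem~\ref{thm:main} below.
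\end{proposition}

Most simplifications concern property (ii), the absence of poor local minima. \citet{lu2017} proved it for $X$ and $Y$ of full row rank. \citet{laurent2018} gave a short proof for every convex differentiable loss, under the restriction $p\ge\min(d_x,d_y)$. The simplest earlier proof that we know for arbitrary widths builds on theirs to obtain a reduction.

\begin{proposition}[{\citealp[Theorem 1]{zhang2019}}]\label{prop:zhang}
Let $f$ be convex and differentiable, and let $d=\min(p,d_x,d_y)$. If all local minima of $(V_2,V_1)\mapsto f(V_2V_1)$ on $\R^{d_y\times d}\times\R^{d\times d_x}$ are global, then so are all local minima of $W\mapsto f(W_{H+1}\cdots W_1)$.
\end{proposition}

Property (ii) then follows from the shallow theorem of \citet{zhou2018}, for arbitrary data. Other approaches use local openness \citep{nouiehed2018}, determinantal varieties \citep{trager2020}, or explicit escape paths \citep{lejay2026}. The Hessian at saddle points, which is the subject of property (iv), was studied further by \citet{zhu2018} for $H=1$ and by \citet{achour2024} for all depths. Appendix~\ref{app:discussion} compares these proofs with ours.

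\subsection{Results}

\begin{theorem}[Loss surface of deep linear networks]\label{thm:main}
Let $X\neq0$. For every $Y$, every $H\ge1$ and all widths, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Loss$ is neither convex nor concave.
\item All local minima of $\Loss$ are global.
\item Apart from the global minima, all critical points of $\Loss$ are saddle points.
\item At a saddle point with $\rank(W_H\cdots W_2)=p$, the Hessian of $\Loss$ has a strictly negative eigenvalue.
\end{enumerate}
\end{theorem}

\begin{corollary}[Effect of depth]\label{cor:depth}
Let $YX^T\ne0$. If $H=1$, the Hessian has a negative eigenvalue at every saddle point. If $H\ge2$, the origin is a saddle point with zero Hessian.
\end{corollary}

The assumptions of Proposition~\ref{prop:kawaguchi} imply $X\ne0$ and $YX^T\neq0$. Hence these statements contain Theorem~2.3 and Corollary~2.4 of \citet{kawaguchi2016}. The corollary on nonlinear networks in that paper concerns a loss that equals $\Loss$ under the independence assumptions made there, so it is inherited as well. Our contribution is the proof. The weaker assumptions are a by-product, and for (ii) they were already known.

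\section{Proof idea and important lemmas}

We distinguish two cases according to the rank of $K$. If $\rank K<p$, the network has unused capacity, and an outer layer can be moved without changing the output. If $\rank K=p$, the curvature in the first and last layers already decides global optimality.

\subsection{Notation and normalization}\label{sec:notation}

Let $\Pi\in\R^{m\times m}$ be the orthogonal projector onto the row space of $X$. Since $\Yb=\Yb\Pi$, we have
\[
\|\Yb-Y\|_F^2=\|\Yb-Y\Pi\|_F^2+\|Y(I-\Pi)\|_F^2 .
\]
Replacing $Y$ by $Y\Pi$ therefore shifts $\Loss$ by a constant, and it leaves $YX^T$ unchanged. \emph{From now on we assume $Y=Y\Pi$.} The rows of the residual $R=Y-\Yb$ then lie in the row space of $X$. So do the rows of $SR$ for any matrix $S$, and hence
\begin{equation}\label{eq:cancel}
SRX^T=0\quad\Longrightarrow\quad SR=0 .
\end{equation}
We write $\sigma$ for the largest singular value of $R$, and $\succeq$ for the positive semidefinite order.

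\subsection{Lemmas}\label{sec:lemmas}

The first lemma allows an arbitrary differentiable loss. This generality is what makes induction on the depth possible.

\begin{lemma}[Local minima of low rank]\label{lem:low}
Let $H\ge0$ and let $f:\R^{d_{H+1}\times d_0}\to\R$ be differentiable. Let $W$ be a local minimum of $W\mapsto f(W_{H+1}\cdots W_1)$, and put $M=W_{H+1}\cdots W_1$. If $\rank M<d_k$ for all $1\le k\le H$, then $\nabla f(M)=0$.
\end{lemma}

\begin{lemma}[A global bound from the Hessian]\label{lem:bound}
Let $W$ be a critical point of $\Loss$ with $\nabla^2\Loss(W)\succeq0$. Then every $Z\in\R^{d_y\times m}$ satisfies
\[
\|Y-Z\|_F^2\ \ge\ \|R\|_F^2+\sigma^2(\rank K-\rank Z).
\]
In particular, if $\rank K=p$, then $W$ is a global minimum.
\end{lemma}

The statement of Lemma~\ref{lem:low} is essentially known; see \citet[Lemma~1]{zhang2019} and \citet[Proposition~9]{trager2020}. Its proof borrows the idea of moving within a level set from \citet{kawaguchi2016}, and the rank-one move, the subtraction of gradients and the transposition from \citet{laurent2018}. Splitting at the narrowest layer and freezing layers both appear in \citet{zhang2019}. What we add is the induction on depth, in which only one matrix has to be perturbed.

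The result closest to Lemma~\ref{lem:bound} is that of \citet{achour2024}. Under assumptions of full rank and distinct eigenvalues, their classification shows that a critical point with positive semidefinite Hessian is optimal for its own rank. Testing the Hessian along top singular vectors of the gradient is a familiar device in low-rank factorization \citep[e.g.,][]{ha2020}. Our closing trace estimate adapts a standard argument for the theorems of \citet{eckart1936} and \citet{fan1949}. What we add is to run these steps through $K$ in the deep network itself, where one inequality supplies both the rank and the spectral information.

\subsection{Proof sketch of Theorem~\ref{thm:main}}

For (ii), a local minimum with $\rank K<p$ has $R=0$ by Lemma~\ref{lem:low}, and one with $\rank K=p$ is global by Lemma~\ref{lem:bound}. For (i), either convexity or concavity would force $\Loss\le\Loss(0)$, whereas $\Loss$ is unbounded. For (iii), convexity in each separate layer excludes local maxima. Property (iv) is the contrapositive of the last sentence of Lemma~\ref{lem:bound}. The details are in the appendix.

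\section{Conclusion}

We proved all four parts of Kawaguchi's theorem from one induction and one second derivative. The two lemmas separate the roles of the architecture and of the loss. Lemma~\ref{lem:low} handles depth and needs only a differentiable loss. Lemma~\ref{lem:bound} uses the squared loss and treats all inner layers as one fixed matrix. Some such restriction on the loss is necessary, because other convex losses can have poor local minima when a hidden layer is narrow \citep{trager2020}.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs of the lemmas in Section~\ref{sec:lemmas}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:low}}

\begin{proof}
We use induction on $H$, for all $f$ and all widths at once. For $H=0$, the matrix $M$ is a local minimum of $f$, so $\nabla f(M)=0$.

Let $H\ge1$, and split $M=(W_{H+1}\cdots W_{j+1})(W_j\cdots W_1)$ at a hidden layer of width $d_j=p$. One of the two factors has rank less than $p$; otherwise the left one is injective and $\rank M=p$. Transposing the product, and replacing $f$ by $Z\mapsto f(Z^T)$, exchanges the factors. We may therefore assume that the right one has rank less than $p$. Then so does $N=W_H\cdots W_1$.

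Since $p\le d_H$, there is a nonzero $w\in\R^{d_H}$ with $w^TN=0$. For $u\in\R^{d_{H+1}}$, put $V_u=W_{H+1}+uw^T$, so that $V_uN=M$. For small $u$, the point $(V_u,W_H,\dots,W_1)$ lies in an open set on which $W$ is a minimizer, and it has the same value as $W$. It is thus a local minimum too. In particular, $(W_H,\dots,W_1)$ is a local minimum for the shorter network with loss $f_u(Z)=f(V_uZ)$. As $\rank N<p$, the induction hypothesis gives
\[
0=\nabla f_u(N)=W_{H+1}^T\nabla f(M)+w\,u^T\nabla f(M).
\]
Subtracting the case $u=0$ shows that $u^T\nabla f(M)=0$ for all small $u$. Hence $\nabla f(M)=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bound}}

\begin{proof}
If $R=0$ there is nothing to prove, so let $\sigma>0$. Put $C=W_{H+1}K$ and $B=KW_1X$, so that $\Yb=CW_1X=W_{H+1}B$. The gradients of $\Loss$ in $W_{H+1}$ and $W_1$ are $-RB^T$ and $-C^TRX^T$. Both vanish, so by \eqref{eq:cancel},
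\[
R\Yb^T=0,\qquad C^TR=0 .
\]

\emph{One second derivative.} Choose unit vectors $u,v$ with $Rv=\sigma u$ and $R^Tu=\sigma v$. Then $C^Tu=0$. Also $v^T=u^TR/\sigma$ lies in the row space of $X$, say $v^T=z^TX$. Given $a\in\R^{d_H}$ and $b\in\R^{d_1}$, replace $W_{H+1}$ by $W_{H+1}+t\,ua^T$ and $W_1$ by $W_1+t\,bz^T$. The output becomes
\[
\Yb+t\,(ua^TB+Cbv^T)+t^2(a^TKb)\,uv^T .
\]
The second derivative of the loss at $t=0$ is $\|ua^TB+Cbv^T\|_F^2-2\sigma\,a^TKb$, and it is nonnegative. Since $u\perp Cb$, this says that
\begin{equation}\label{eq:key}
2\sigma\,a^TKb\ \le\ \|B^Ta\|^2+\|Cb\|^2\qquad\text{for all }a,b .
\end{equation}

\emph{Two substitutions.} Let $P$ be the orthogonal projector onto the range of $C$. First, if $Cb=0$, then scaling $b$ in \eqref{eq:key} forces $a^TKb=0$ for every $a$. Thus $C=W_{H+1}K$ has the same kernel as $K$, and $\tr P=\rank K$.

Second, for any $x=Cb$, inserting the pair $(W_{H+1}^Tx,\ \sigma b)$ into \eqref{eq:key} gives $2\sigma^2\|x\|^2\le\|\Yb^Tx\|^2+\sigma^2\|x\|^2$. So $\|\Yb^Tx\|\ge\sigma\|x\|$ on the range of $P$, while $\|R^Tx\|\le\sigma\|x\|$ for all $x$. As $\Yb=P\Yb$ and $R=(I-P)R$, we obtain
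\begin{equation}\label{eq:order}
\Yb\,\Yb^T\succeq\sigma^2P,\qquad RR^T\preceq\sigma^2(I-P).
\end{equation}

\emph{Comparison with $Z$.} Let $Q$ be the orthogonal projector onto the range of $Z$. From $R\Yb^T=0$ we get $YY^T=\Yb\,\Yb^T+RR^T$. Together with \eqref{eq:order}, this yields
\begin{align*}
\|Y-Z\|_F^2\ \ge\ \|(I-Q)Y\|_F^2
&=\|R\|_F^2+\tr\big((I-Q)\Yb\,\Yb^T\big)-\tr\big(QRR^T\big)\\
&\ge\|R\|_F^2+\sigma^2\tr\big((I-Q)P\big)-\sigma^2\tr\big(Q(I-P)\big)\\
&=\|R\|_F^2+\sigma^2(\tr P-\tr Q).
\end{align*}
This is the stated bound. The last sentence of the lemma follows by taking $Z=\Yb(W')$ for an arbitrary $W'$, since $\rank\Yb(W')\le p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\subsection{Proof of Theorem~\ref{thm:main} (ii)}

Let $W$ be a local minimum. It is a critical point with positive semidefinite Hessian, so if $\rank K=p$, it is global by Lemma~\ref{lem:bound}. Otherwise $\rank(W_{H+1}KW_1)<p$. Lemma~\ref{lem:low} with $f(M)=\frac12\|MX-Y\|_F^2$ then gives $RX^T=0$. By \eqref{eq:cancel}, $R=0$, so $W$ is again a global minimum. \qed

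\subsection{Proof of Theorem~\ref{thm:main} (i)}

Sending a nonzero row of $X$ through one unit of each layer gives a nonzero output. Scaling $W_1$ then shows that $\Loss$ is unbounded above.

Any $W$ is the midpoint of the two points obtained by replacing $(W_2,W_1)$ with $(2W_2,0)$ and with $(0,2W_1)$. Both have output zero, so convexity would give $\Loss\le\Loss(0)$ everywhere. The origin is critical, because changing a single layer there leaves the output zero. So concavity would also give $\Loss\le\Loss(0)$ everywhere. Both contradict unboundedness. \qed

\subsection{Proof of Theorem~\ref{thm:main} (iii)}

By (ii), it suffices to exclude local maxima. Suppose that $W$ maximizes $\Loss$ on a product $U$ of open balls, one for each layer. The loss is convex in each layer separately, and a convex function that attains its maximum on an open ball is constant there. Hence changing one layer of a maximizer, within $U$, gives another maximizer. Changing the layers one after another shows that $\Loss$ is constant on $U$. Being a polynomial, $\Loss$ is then constant everywhere, which contradicts (i). \qed

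\subsection{Proof of Theorem~\ref{thm:main} (iv)}

If a critical point has $\rank K=p$ and its Hessian has no negative eigenvalue, then it is a global minimum by Lemma~\ref{lem:bound}. It is therefore not a saddle point. \qed

\section{Proof of Corollary~\ref{cor:depth}}

If $H=1$, then $K=I_{d_1}$ has rank $p$, and Theorem~\ref{thm:main} (iv) applies at every saddle point. If $H\ge2$, then $\Loss(W)=\Loss(0)+O(\|W\|^3)$ near the origin, so the gradient and the Hessian vanish there. Choose $i,j$ with $(YX^T)_{i,j}\neq0$. Using one unit of each layer, the network realizes the product $\epsilon\,e_ie_j^T$, whose loss is $\Loss(0)-\epsilon\,(YX^T)_{i,j}+O(\epsilon^2)$. Thus the origin is not a global minimum, and it is a saddle point by Theorem~\ref{thm:main} (iii). \qed

\section{Discussion of earlier proofs}\label{app:discussion}

Written out in full, the proof of (ii) through Proposition~\ref{prop:zhang} has four stages.
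\begin{enumerate}[itemsep=0pt]
\item The theorem of \citet{laurent2018}. Its proof takes singular value decompositions of the partial products, perturbs several layers at once, and then removes the perturbations one by one.
\item A second perturbation of several layers, built inductively. With stage~1 applied to each half of the network, it shows that both halves have full rank at a poor local minimum.
\item A lifting of perturbations from the two halves to the individual layers.
\item The theorem for one hidden layer, which \citet{zhou2018} derive from an explicit description of all critical points.
\end{enumerate}
The single induction in Lemma~\ref{lem:low} replaces stages 1 and 2. Lemma~\ref{lem:bound} replaces stages 3 and 4. It also proves (iv), which Proposition~\ref{prop:zhang} does not address.

The other routes likewise contain steps that are absent here. \citet{lu2017} use perturbation theory for singular subspaces, followed by an analysis of the rank-constrained problem one eigenspace at a time. \citet{nouiehed2018} characterize where matrix multiplication is locally open, and they rely on that same rank-constrained result. \citet{trager2020} compute the rank of the differential of the product map and then determine the critical points of the distance to a determinantal variety. \citet{lejay2026} pass to manifolds of fixed rank, describe the critical points by projectors, and construct paths that increase the rank. They obtain (ii) and (iii) while deliberately avoiding the Hessian.

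For (iv), \citet{kawaguchi2016} works with Schur complements of Kronecker-product blocks and generalized inverses, and \citet{achour2024} classify all critical points to second order. Here the only information taken from the Hessian is inequality~\eqref{eq:key}. Several of these longer arguments describe the critical points in more detail than Theorem~\ref{thm:main} does, and we do not recover those finer results.

\end{document}
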